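\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ko}{{(k)}}
\newcommand{\kp}{{(k+1)}}
\newcommand{\ro}{{(r)}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

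\title{DSGD-CECA Revisited: A Short Convergence Proof\\ by Restarted Exact Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized stochastic gradient descent (DSGD) trains a model on $n$ agents
without a central server. The DSGD-CECA algorithm of Ding, Jin, Ying, Yuan and
Yin sends one message per agent per iteration and reaches linear speedup after
$\tilde O(n^3)$ iterations, whether or not $n$ is a power of 2. However, its
mixing matrices are not doubly stochastic, and the existing proof handles them
through the algebra of a special family of $2n\times 2n$ matrices. In this
paper, we prove the convergence theorem without that algebra. We compare each
cycle of the algorithm with a gradient-free consensus run restarted from the
current models. The triangle inequality and one induction then bound the
consensus error at every iteration. The proof is self-contained, covers the
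1-port and 2-port models together, makes the warm-up phase optional, and gives
smaller constants for the same learning rate.
\end{abstract}

\section{Introduction}

In decentralized SGD \citep{lian2017,koloskova2020}, agents alternate local
stochastic gradient steps with averaging among a few neighbors. Sparse
communication makes an iteration cheap, but it lets the local models drift
apart. The price is a number of \emph{transient iterations} before the method
matches the rate of centralized SGD. One-peer exponential graphs
\citep{ying2021} keep both costs low, since they compute an exact average in
$\log_2 n$ rounds of single messages. This property requires $n$ to be a power
of 2.

\citet{ding2023} lifted the restriction with DSGD-CECA, which is built on the
communication-optimal exact consensus algorithm (CECA) of \citet{barnoy1993}.
Their main result, Theorem~4.4 of that paper, is a nonconvex convergence rate
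with $O(n^3\log_2^4 n)$ transient iterations. Every agent holds two models,
and the matrices that mix the $2n$ models are not column stochastic. The proof
therefore introduces a family of block matrices, establishes four lemmas about
them, and expands the consensus error as a sum of matrix products. Table~\ref{tab}
lists these ingredients.

\begin{table}[t]
\centering\small
\caption{Comparison of the two proofs. Lemma numbers refer to the arXiv version
of \citet{ding2023}. Both proofs also use the CECA invariant and the usual
descent inequality for the averaged model.}
\label{tab}
\medskip
\begin{tabular}{@{}p{3.4cm}p{6.9cm}p{4.6cm}@{}}
\toprule
 & \textbf{Ding et al.\ (2023)} & \textbf{This paper}\\
\midrule
Stability of mixing & closure under products, norm bound and commutation for a
block matrix family (Lemmas B.1--B.3) & triangle inequality\\
Exact consensus & of both models (Lemma B.4) & of the main model only\\
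Consensus error & unroll, apply Jensen, exchange a double sum, absorb
(Lemma B.9) & one comparison, used twice in an induction\\
Error bound holds & on average over time & at every iteration\\
Warm-up & assumed & optional\\
1-port model & stated to be similar & covered by the same proof\\
Constants in the rate & $16,\ 24,\ 32$ & $3,\ 9,\ 16$\\
\bottomrule
\end{tabular}
\end{table}

This leads to a question. \emph{Does the convergence of DSGD-CECA follow
directly from the fact that CECA computes an average by convex combinations?}
We show that it does.

\subsection{Contributions}

\begin{itemize}
\item We write CECA as a single recursion and verify it by one computation,
valid for both kinds of round and both port models (Lemma~\ref{lem:exact}).

\item We bound the consensus error by comparison with a restarted CECA run
(Lemma~\ref{lem:consensus}). This is the main simplification. It removes the
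block matrices and all summation over time from the consensus analysis.

\item We deduce the theorem of \citet{ding2023} under its assumptions and with
its learning rate (Theorem~\ref{thm:main}). As a by-product, the same
comparison removes the logarithmic factor from the transient iterations when
the data are homogeneous (Appendix~\ref{app:noise}).
\end{itemize}

\noindent\textbf{Notes.} The algorithm, in both port models, is that of
\citet{ding2023}, so we report no experiments. The descent inequality and the
tuning of the learning rate are standard, and we include their proofs for
completeness. Appendix~\ref{app:noise} is not used in the proof of the main
theorem.

\section{Preliminary and Related Work}

\subsection{Preliminary}

\noindent\textbf{Problem.} A group of $n\ge2$ agents seeks to minimize
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad
f_i(x)=\bbE_{\xi_i\sim\mathcal D_i}F(x;\xi_i),\qquad x\in\bbR^d,
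\]
where $f^\star=\inf f$ is finite. Agent $i$ draws a sample
$\xi_i^\ko\sim\mathcal D_i$ at iteration $k$.

\medskip
\noindent\textbf{Communication models.} In one round, every agent sends one
message and receives one. The two partners may differ in the \emph{2-port
model}. They coincide in the \emph{1-port model}, for which $n$ is always taken
to be even.

\medskip
\noindent\textbf{Assumptions.} We work under the hypotheses of \citet{ding2023}.

\begin{assumption}[\textsc{Smoothness}]\label{ass:L}
Every gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[\textsc{Gradient noise}]\label{ass:noise}
The samples $\xi_i^\ko$ are drawn independently of one another and of the
initial point. For all $x$ and $i$, the vector $\nabla F(x;\xi_i)$ has mean
$\nabla f_i(x)$, and $\bbE\|\nabla F(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[\textsc{Heterogeneity}]\label{ass:het}
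For all $x$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le b^2$.
\end{assumption}

\noindent\textbf{Notations.} Agent indices are read modulo $n$. An array
$\vu\in\bbR^{n\times d}$ has rows $u_i$ and mean row $\bar u$, and $\one$ is
the all-ones vector. For a random array, put
\[
\rms{\vu}=\Big(\frac1n\sum_{i=1}^n\bbE\|u_i\|^2\Big)^{1/2},
\qquad D(\vu)=\rms{\vu-\one\bar u^\top}.
\]
We call $D$ the \emph{spread}. It is an $L^2$ norm of a linear function of
$\vu$, hence a seminorm. It is unchanged by permuting the rows, and it vanishes
when they are all equal. Since the mean minimizes the sum of squared distances,
\begin{equation}\label{eq:center}
D(\vu)\le\rms{\vu-\one c^\top}\quad\text{for every random vector }c\in\bbR^d.
\end{equation}
On pairs $\vs=(\vx,\vy)$ of arrays we use the seminorm
$D(\vs)=\max\{D(\vx),D(\vy)\}$.

\subsection{Related work}

\noindent\textbf{Exact consensus.} Spreading all information among an even
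number of agents in $\lceil\log_2n\rceil$ rounds of pairwise calls goes back to
\citet{knodel1975}. An exact average must also count each input only once. The
invariant that ensures this in CECA is due to \citet{barnoy1993} for two ports
and to \citet{ding2023} for one port. Our Lemma~\ref{lem:exact} only merges the
cases. \citet{takezawa2023} and \citet{nguyen2023} study finite-time consensus
with doubly stochastic matrices, and the latter paper explicitly leaves CECA
outside its scope.

\medskip
\noindent\textbf{Analyses over time-varying topologies.} The closest work is
the proof of \citet{ding2023}, and we know of no other proof of their theorem.
We share with it, and with \citet{koloskova2020}, the idea of looking back past
one complete communication cycle. \citet{alghunaim2026} avoids unrolling in the
analysis of gradient tracking by constructing a time-varying quadratic norm.
The last two papers assume doubly stochastic mixing.

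\medskip
\noindent\textbf{Uniform bounds on model drift.} First bounding the drift of
the local models at every iteration, and then treating the method as perturbed
SGD, is the strategy of \citet{stich2019} for local SGD and of the elastic
consistency framework of \citet{nadiradze2021}. Lemma~\ref{lem:consensus} is a
bound of that type, averaged over the agents. Its tools are classical. Convex
combinations cannot increase a maximum, a fact basic to agreement algorithms
\citep[see, e.g.,][]{tsitsiklis1986}, and perturbations of a nonexpansive
iteration accumulate at most additively.

\section{Exact Consensus in Both Port Models}\label{sec:ceca}

\noindent\textbf{Auxiliary variables.} Let $\tau=\lceil\log_2n\rceil$, and let
$\delta_0,\dots,\delta_{\tau-1}$ be the binary digits of $n-1$, starting with
the leading digit $\delta_0=1$. Put $n_0=0$ and $n_{r+1}=2n_r+\delta_r$, so
that $n_1=1$ and $n_\tau=n-1$.

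\medskip
\noindent\textbf{Communication patterns.} Give every agent an orientation
$\varepsilon_i$. In the 2-port model $\varepsilon_i=-1$ for all $i$. In the
1-port model $\varepsilon_i=1$ for odd $i$ and $\varepsilon_i=-1$ for even $i$.
In round $r$, agent $i$ hears from agent
\[
\omega_i^\ro=
\begin{cases}
i-(n_r+\delta_r) & \text{(2-port)},\\
i+\varepsilon_i(2n_r+1) & \text{(1-port)}.
\end{cases}
\]
The first map is a cyclic shift. The second reverses parity, and hence
orientation, so it is an involution. In both cases
$(\vQ^\ro\vu)_i=u_{\omega_i^\ro}$ defines a permutation matrix $\vQ^\ro$.

\medskip
\noindent\textbf{Main recursion.} Given a pair $(\vx,\vy)$, let $\vz=\vx$ if
$\delta_r=1$ and $\vz=\vy$ if $\delta_r=0$. Round $r$ of CECA is the linear map
\begin{equation}\label{eq:round}
M_r(\vx,\vy)=\left(
\frac{(n_r+1)\,\vx+(n_r+\delta_r)\,\vQ^\ro\vz}{n_{r+1}+1},\;
\frac{n_r\,\vy+(n_r+\delta_r)\,\vQ^\ro\vz}{n_{r+1}}\right).
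\end{equation}
Both components are convex combinations. An agent's own two vectors get the
weights $\big(\frac12,\frac{n_r}{2n_r+1}\big)$ if $\delta_r=1$ and
$\big(\frac{n_r+1}{2n_r+1},\frac12\big)$ if $\delta_r=0$, as in
\citet{ding2023}. Since $n_0=0$ and $\delta_0=1$, \emph{the map $M_0$ does not
read $\vy$}.

\begin{lemma}[\textsc{Exact consensus}]\label{lem:exact}
In either port model, applying $M_0,\dots,M_{\tau-1}$ in turn to $(\vu,\vu)$
gives a pair whose first component is $\one\bar u^\top$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:exact}.

\section{DSGD-CECA Algorithm}

\noindent\textbf{Challenges.} Two features separate DSGD-CECA from ordinary
DSGD. First, a round can increase the sum of the squared spreads of the two
models. We therefore measure the larger of the two spreads, which a round
cannot increase. Second, a full cycle does not bring the auxiliary model to
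consensus. But the next cycle never reads that model, so we can restart the
analysis from the main model alone.

\subsection{Algorithm description}

Agent $i$ holds a main model $x_i^\ko$ and an auxiliary model $y_i^\ko$. Write
$\vs^\ko=(\vx^\ko,\vy^\ko)$. All $2n$ models start at one common, possibly
random, point. At iteration $k$, let $r\in\{0,\dots,\tau-1\}$ be the remainder
of $k$ modulo $\tau$, and let $\vz^\ko$ be $\vx^\ko$ if $\delta_r=1$ and
$\vy^\ko$ otherwise. With $M^\ko=M_r$, the update is
\begin{equation}\label{eq:alg}
e_i^\ko=\nabla F(z_i^\ko;\xi_i^\ko),\qquad
\vs^\kp=M^\ko\big(\vs^\ko-\gamma(\ve^\ko,\ve^\ko)\big).
\end{equation}

\noindent\textbf{Warm-up.} The theorem of \citet{ding2023} assumes global
averaging during the first $\tau$ steps, so that the agents agree at the times
$0\le k<\tau$. To include this, we allow $M^\ko$ to be replaced by
$(\vx,\vy)\mapsto(\one\bar x^\top,\one\bar y^\top)$ on any fixed set of
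iterations $k<\tau$. The set may be empty.

\subsection{Convergence analysis}

\noindent\textbf{Two consequences of convexity.} Each map $M^\ko$, including
global averaging, is linear, and each of its two outputs is a convex
combination of row permutations of its inputs. The triangle inequality gives
\begin{equation}\label{eq:nonexp}
D(M^\ko\vs)\le D(\vs)\quad\text{for every random pair }\vs.
\end{equation}
For the same reason, if the two inputs have the same mean row, then both
outputs have that mean row. As \eqref{eq:alg} subtracts the same array from
both models, it follows that for all $k$
\begin{equation}\label{eq:mean}
\bar x^\ko=\bar y^\ko=\bar z^\ko,\qquad
\bar x^\kp=\bar x^\ko-\gamma\bar e^\ko.
\end{equation}

\begin{lemma}[\textsc{Consensus lemma}]\label{lem:consensus}
Let Assumptions \ref{ass:L}--\ref{ass:het} hold and let
$0<\gamma\le\frac1{4\tau L}$. Then $D(\vs^\ko)\le4\tau\gamma(\sigma+b)$ for
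every $k\ge0$.
\end{lemma}

\begin{remark}
The mechanism is as follows. While the gradients have spread at most $G$, one
cycle of \eqref{eq:alg} stays within $\tau\gamma G$ of a plain CECA run. That
run erases the old spread of the main model. Hence every cycle begins with
main models of spread at most $\tau\gamma G$, and no spread exceeds
$2\tau\gamma G$. By smoothness, this keeps the spread of the gradients at most
$G=2(\sigma+b)$.
\end{remark}

\noindent\textbf{Convergence property.} Combining Lemma~\ref{lem:consensus}
with the descent inequality for \eqref{eq:mean} gives the main result.

\begin{theorem}[\textsc{Convergence property}]\label{thm:main}
Let Assumptions \ref{ass:L}--\ref{ass:het} hold. Run DSGD-CECA, with or without
warm-up, for any $n\ge2$ in the 2-port model or any even $n$ in the 1-port
model. Let $\Delta=\bbE f(\bar x^{(0)})-f^\star\in(0,\infty)$ and $T\ge0$, and take
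\begin{equation}\label{eq:gamma}
\gamma=\frac1{\alpha+\beta+8\tau L},\quad
\alpha=\Big(\frac{L\sigma^2(T+1)}{2n\Delta}\Big)^{\frac12},\quad
\beta=\Big(\frac{24L^2\tau^2(\sigma^2+2b^2)(T+1)}{\Delta}\Big)^{\frac13}.
\end{equation}
Then
\begin{equation}\label{eq:rate}
\frac1{T+1}\sum_{k=0}^T\bbE\|\nabla f(\bar x^\ko)\|^2\le
3\Big(\frac{\Delta L\sigma^2}{n(T+1)}\Big)^{\frac12}
+9\Big(\frac{\Delta^2L^2\tau^2(\sigma^2+2b^2)}{(T+1)^2}\Big)^{\frac13}
+\frac{16\tau\Delta L}{T+1}.
\end{equation}
\end{theorem}

\noindent Lemma~\ref{lem:consensus} and Theorem~\ref{thm:main} are proved in
Appendix~\ref{app:conv}.

\begin{remark}
The learning rate \eqref{eq:gamma} is exactly that of
\citet[Theorem~4.4]{ding2023}, whose bound is \eqref{eq:rate} with $16,24,32$
in place of $3,9,16$. Their theorem follows. For fixed $L,\Delta,b$ and
$\sigma>0$, the first term of \eqref{eq:rate} dominates once $T$ is of order
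$n^3\tau^4$, which gives $O(n^3\log_2^4n)$ transient iterations.
\end{remark}

\section{Conclusion}

The convergence of DSGD-CECA rests on three facts about CECA. Each round takes
convex combinations of permuted models, the first round ignores the auxiliary
model, and a full cycle averages the main model. Given these facts, the
triangle inequality bounds the consensus error at every iteration, and the
standard descent argument gives the rate in both port models.

\begin{thebibliography}{99}\small

\bibitem[Alghunaim(2026)]{alghunaim2026}
S.~A. Alghunaim. Stochastic gradient tracking over time-varying networks:
One-step Lyapunov analysis. arXiv:2608.16271, 2026.

\bibitem[Bar-Noy et~al.(1993)]{barnoy1993}
A.~Bar-Noy, S.~Kipnis, and B.~Schieber. An optimal algorithm for computing
census functions in message-passing systems. \emph{Parallel Processing
Letters}, 3(1):19--23, 1993.

\bibitem[Ding et~al.(2023)]{ding2023}
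L.~Ding, K.~Jin, B.~Ying, K.~Yuan, and W.~Yin. DSGD-CECA: Decentralized SGD
with communication-optimal exact consensus algorithm. In \emph{ICML}, 2023.
arXiv:2306.00256.

\bibitem[Kn\"odel(1975)]{knodel1975}
W.~Kn\"odel. New gossips and telephones. \emph{Discrete Mathematics}, 13:95, 1975.

\bibitem[Koloskova et~al.(2020)]{koloskova2020}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich. A unified
theory of decentralized SGD with changing topology and local updates. In
\emph{ICML}, 2020.

\bibitem[Lian et~al.(2017)]{lian2017}
X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu. Can
decentralized algorithms outperform centralized algorithms? A case study for
decentralized parallel stochastic gradient descent. In \emph{NeurIPS}, 2017.

\bibitem[Nadiradze et~al.(2021)]{nadiradze2021}
G.~Nadiradze, I.~Markov, B.~Chatterjee, V.~Kungurtsev, and D.~Alistarh. Elastic
consistency: A practical consistency model for distributed stochastic gradient
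descent. In \emph{AAAI}, 2021. arXiv:2001.05918.

\bibitem[Nguyen et~al.(2023)]{nguyen2023}
E.~D.~H. Nguyen, X.~Jiang, B.~Ying, and C.~A. Uribe. On graphs with finite-time
consensus and their use in gradient tracking. arXiv:2311.01317, 2023.

\bibitem[Stich(2019)]{stich2019}
S.~U. Stich. Local SGD converges fast and communicates little. In \emph{ICLR},
2019. arXiv:1805.09767.

\bibitem[Takezawa et~al.(2023)]{takezawa2023}
Y.~Takezawa, R.~Sato, H.~Bao, K.~Niwa, and M.~Yamada. Beyond exponential graph:
Communication-efficient topologies for decentralized learning via finite-time
convergence. In \emph{NeurIPS}, 2023. arXiv:2305.11420.

\bibitem[Takezawa et~al.(2026)]{takezawa2026}
Y.~Takezawa, A.~Koloskova, and S.~U. Stich. Improved convergence analysis of
topology dependence in decentralized SGD. In \emph{ICML}, 2026.
arXiv:2606.09154.

\bibitem[Tsitsiklis et~al.(1986)]{tsitsiklis1986}
J.~N. Tsitsiklis, D.~P. Bertsekas, and M.~Athans. Distributed asynchronous
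deterministic and stochastic gradient optimization algorithms. \emph{IEEE
Transactions on Automatic Control}, 31(9):803--812, 1986.

\bibitem[Ying et~al.(2021)]{ying2021}
B.~Ying, K.~Yuan, Y.~Chen, H.~Hu, P.~Pan, and W.~Yin. Exponential graph is
provably efficient for decentralized deep training. In \emph{NeurIPS}, 2021.
arXiv:2110.13363.

\end{thebibliography}

\appendix

\section{Proofs for DSGD-CECA}

\subsection{Exact consensus property of CECA}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $I_i^\ro,J_i^\ro$ be the two vectors of agent $i$ after $r$ rounds, and put
$S_i[p,q]=\sum_{l=p}^q u_{i+\varepsilon_il}$. We claim that
\[
(n_r+1)\,I_i^\ro=S_i[0,n_r],\qquad n_r\,J_i^\ro=S_i[1,n_r].
\]
This holds for $r=0$. Assume it for $r$, and let $j=\omega_i^\ro$. By
\eqref{eq:round}, passing to $r+1$ adds the same vector to both left-hand
sides, namely $S_j[1-\delta_r,n_r]$. The indices in this sum are
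\begin{equation}\label{eq:index}
j+\varepsilon_jl=
\begin{cases}
i+\varepsilon_i(n_r+\delta_r+l)&\text{(2-port)},\\
i+\varepsilon_i(2n_r+1-l)&\text{(1-port)},
\end{cases}
\qquad 1-\delta_r\le l\le n_r.
\end{equation}
In both lines, the number in parentheses runs once through
$n_r+1,\dots,n_{r+1}$. So the added vector is $S_i[n_r+1,n_{r+1}]$, which
proves the claim. At $r=\tau$ we get $nI_i^{(\tau)}=S_i[0,n-1]=n\bar u$.
\end{proof}

\subsection{Convergence property of DSGD-CECA}\label{app:conv}

\begin{lemma}[\textsc{Descent lemma}]\label{lem:descent}
Let Assumptions \ref{ass:L} and \ref{ass:noise} hold, let $0<\gamma\le1/L$, and
suppose that $D(\vs^\ko)\le R$ for all $k$. Then
\[
\frac1{T+1}\sum_{k=0}^T\bbE\|\nabla f(\bar x^\ko)\|^2\le
\frac{2\Delta}{\gamma(T+1)}+\frac{\gamma L\sigma^2}{n}+L^2R^2.
\]
\end{lemma}

\begin{proof}
Put $g=\nabla f(\bar x^\ko)$ and $h=\frac1n\sum_i\nabla f_i(z_i^\ko)$. Let
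$\bbE_k$ be the expectation given the initial point and the samples drawn
before iteration $k$. Assumption~\ref{ass:noise} gives $\bbE_k\bar e^\ko=h$ and
$\bbE_k\|\bar e^\ko\|^2\le\|h\|^2+\sigma^2/n$. By \eqref{eq:mean}, the
$L$-smoothness of $f$, and $\gamma L\le1$,
\begin{align*}
\bbE_kf(\bar x^\kp)
&\le f(\bar x^\ko)-\gamma\langle g,h\rangle+\frac\gamma2\|h\|^2
+\frac{\gamma^2L\sigma^2}{2n}\\
&=f(\bar x^\ko)-\frac\gamma2\|g\|^2+\frac\gamma2\|h-g\|^2
+\frac{\gamma^2L\sigma^2}{2n}.
\end{align*}
Since $\bar z^\ko=\bar x^\ko$, Jensen's inequality and Assumption~\ref{ass:L}
give $\bbE\|h-g\|^2\le L^2D(\vz^\ko)^2\le L^2R^2$. Take expectations, sum over
$0\le k\le T$, and use $f\ge f^\star$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:consensus}]
Put $G=2(\sigma+b)$. We prove $D(\vs^\ko)\le2\tau\gamma G$ by induction on $k$.
We have $D(\vs^{(0)})=0$. Let $k\ge1$, and assume the bound at all times $j<k$.

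\smallskip
\noindent\textbf{Step I: the spread of the gradients.} Fix $j<k$ and omit the
superscript $(j)$. We have
\[
e_i-\nabla f(\bar z)=\big[e_i-\nabla f_i(z_i)\big]
+\big[\nabla f_i(z_i)-\nabla f_i(\bar z)\big]
+\big[\nabla f_i(\bar z)-\nabla f(\bar z)\big].
\]
Assumptions \ref{ass:noise}, \ref{ass:L} and \ref{ass:het} bound the rms norms
of the three arrays on the right by $\sigma$, $LD(\vz)$ and $b$. By
\eqref{eq:center} and $4\tau\gamma L\le1$,
\begin{equation}\label{eq:grad}
D(\ve^{(j)})\le\sigma+b+2\tau\gamma LG\le G\qquad(j<k).
\end{equation}

\noindent\textbf{Step II: comparison with a restarted run.} Let $t$ be any
multiple of $\tau$. Define the gradient-free run
\[
\hat\vs_t^{(0)}=(\vx^{(t)},\vx^{(t)}),\qquad
\hat\vs_t^{(r+1)}=M^{(t+r)}\hat\vs_t^\ro\quad(0\le r<\tau).
\]
Replacing $\vy^{(t)}$ by $\vx^{(t)}$ changes no later iterate of
\eqref{eq:alg}: the two are equal if $t=0$, and otherwise iteration $t$
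evaluates its gradients at $\vx^{(t)}$ and applies $M_0$. So we may regard the
two runs as starting from the same pair. At iteration $j$, their difference is
shifted by $-\gamma(\ve^{(j)},\ve^{(j)})$ and then passed through $M^{(j)}$. By
\eqref{eq:grad} and \eqref{eq:nonexp}, its spread grows by at most $\gamma G$.
Hence
\begin{equation}\label{eq:compare}
D\big(\vs^{(t+r)}-\hat\vs_t^\ro\big)\le\tau\gamma G
\qquad(1\le r\le\tau,\ t+r\le k).
\end{equation}

Now write $k=t+r$ with $t$ a multiple of $\tau$ and $1\le r\le\tau$. If $t>0$,
the first component of $\hat\vs_{t-\tau}^{(\tau)}$ has spread zero. This is
Lemma~\ref{lem:exact} when $t>\tau$, and it follows from \eqref{eq:nonexp} and
$D(\vs^{(0)})=0$ when $t=\tau$. So \eqref{eq:compare} for the previous cycle
gives $D(\vx^{(t)})\le\tau\gamma G$, which also holds when $t=0$. Finally,
\eqref{eq:compare} for the current cycle and \eqref{eq:nonexp} give
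\[
D(\vs^\ko)\le D(\hat\vs_t^\ro)+\tau\gamma G
\le D(\vx^{(t)})+\tau\gamma G\le2\tau\gamma G.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\gamma\le\frac1{8\tau L}$, Lemma~\ref{lem:consensus} lets us apply
Lemma~\ref{lem:descent} with $R=4\tau\gamma(\sigma+b)$. By Cauchy--Schwarz,
$(\sigma+b)^2\le\frac32(\sigma^2+2b^2)$, so
$L^2R^2\le\gamma^2\beta^3\Delta/(T+1)$. Also
$\gamma L\sigma^2/n=2\gamma\alpha^2\Delta/(T+1)$. As $\gamma\alpha\le1$ and
$\gamma\beta\le1$, the left-hand side of \eqref{eq:rate} is at most
\[
\frac\Delta{T+1}\Big(\frac2\gamma+2\gamma\alpha^2+\gamma^2\beta^3\Big)
\le\frac{\Delta}{T+1}\,(4\alpha+3\beta+16\tau L).
\]
This gives \eqref{eq:rate}, because $4/\sqrt2<3$ and $3\cdot24^{1/3}<9$.
\end{proof}

\section{An additional bound on the noise term}\label{app:noise}

The proof of Theorem~\ref{thm:main} is complete. Here we show that the
restarted comparison also gives a better dependence on $\sigma$. The reason is
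that independent noise is averaged out faster than a worst-case array.
\citet{takezawa2026} use this effect for DSGD with a fixed symmetric mixing
matrix.

\begin{proposition}\label{prop:noise}
Under the hypotheses of Lemma~\ref{lem:consensus}, and without warm-up,
$D(\vs^\ko)\le R:=\gamma(5\sigma+4\tau b)$ for every $k\ge0$.
\end{proposition}

\begin{proof}
Write $\ve^\ko=\vv^\ko+\vzeta^\ko$ with $v_i^\ko=\nabla f_i(z_i^\ko)$. By
Assumption~\ref{ass:noise}, the vectors $\zeta_i^\ko$ are pairwise orthogonal
in $L^2$ and have second moments at most $\sigma^2$. For a multiple $t$ of
$\tau$, define the response of one cycle to the noise alone:
\[
\vw^{(0)}=(\mathbf0,\mathbf0),\qquad
\vw^{(r+1)}=M_r\big(\vw^\ro+(\vzeta^{(t+r)},\vzeta^{(t+r)})\big).
\]
Give $\zeta_i^{(t)}$ the label $i$, and give $\zeta_i^{(t+r)}$ the label
$i+\varepsilon_i$ when $r\ge1$. We claim that for $1\le r\le\tau$:
\begin{itemize}
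\item[(i)] agent $i$'s two vectors in $\vw^\ro$ are deterministic linear
combinations of noise vectors with labels $i+\varepsilon_il$, where
$0\le l\le n_r$ for the first vector and $1\le l\le n_r$ for the second;
\item[(ii)] both vectors have second moment at most $\frac54\sigma^2$.
\end{itemize}
For $r=1$ the vectors are
$\frac12(\zeta_i^{(t)}+\zeta_{i+\varepsilon_i}^{(t)})$ and
$\zeta_{i+\varepsilon_i}^{(t)}$, so both claims hold. Assume them for some
$1\le r<\tau$. Adding the new noise preserves (i), since its label has
$l=1\le n_r$, and it raises the second moments to at most $\frac94\sigma^2$. By
\eqref{eq:index}, the message that agent $i$ receives carries only labels with
$n_r<l\le n_{r+1}$. This gives (i) for $r+1$. Since $n_{r+1}\le n-1$, the
message shares no label with the agent's own vectors, so it is orthogonal to
them. For $r\ge1$, the two weights of each convex combination in
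\eqref{eq:round} lie in $[\frac13,\frac23]$, so their squares sum to at most
$\frac59$. As $\frac59\cdot\frac94=\frac54$, claim (ii) follows. By
\eqref{eq:center}, $D(\vw^\ro)\le\frac{\sqrt5}2\sigma\le\frac54\sigma$.

Now assume inductively that $D(\vs^{(j)})\le R$ for $j<k$. Step~I without the
noise term gives $D(\vv^{(j)})\le b+LR$. In Step~II, the pair
$\vs^{(t+r)}-\hat\vs_t^\ro+\gamma\vw^\ro$ is driven by the arrays
$-\gamma\vv^{(j)}$ alone. So \eqref{eq:compare} holds with $\tau\gamma G$
replaced by
\[
\tfrac54\gamma\sigma+\tau\gamma(b+LR)\le\tfrac R4+\tfrac R4=\tfrac R2.
\]
The last paragraph of Step~II then gives $D(\vs^\ko)\le R$.
\end{proof}

\begin{remark}
In \eqref{eq:gamma}, take $\beta^3=L^2(5\sigma+4\tau b)^2(T+1)/\Delta$ instead.
With Proposition~\ref{prop:noise}, the proof of Theorem~\ref{thm:main} then
gives \eqref{eq:rate} with its middle term replaced by
$3\big(\Delta^2L^2(5\sigma+4\tau b)^2/(T+1)^2\big)^{1/3}$. For $b=0$, the
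number of transient iterations is therefore $O(n^3+n\tau^2)=O(n^3)$.
\end{remark}

\end{document}
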